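# A Short Proof That Automata Can Be Learned from Ordered Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porat and Feldman (1991) showed that the minimum-state deterministic finite-state automaton (DFSA) of any regular language can be learned from its complete ordered sample, in polynomial space and without storing examples. Their proof carries five invariants, and an auxiliary sixth, through the nested loops of a procedure that repairs a nondeterministic guess. We give a proof that needs no repairs. The examples seen so far define a partial order on strings, and its minimal elements are the states of a smallest consistent DFSA. The order can be computed from the previous guess and the current example. Three short lemmas give the whole theorem, with less storage and with a worst-case time bound in place of an amortized one. The same order yields a brief verification of the original procedure.

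**Keywords.** Learning, finite automata, iterative learning, ordered samples

## 1. Introduction

A learner that discards its examples can remember them only through its guess. Porat and Feldman (1991) proved that this is enough for learning finite automata, provided that the labelled strings arrive in order of length, and alphabetically within each length. The purpose of this paper is to prove their theorem simply.

A small case shows the idea. Let the target be the strings over $\{a,b\}$ with an even number of $a$'s, and suppose that we have seen $+\lambda,-a,+b,+aa,-ab$, where $\lambda$ is the empty string. The *row* of a string $u$ lists the known labels of $u,ua,ub,uaa,\ldots$. The row of $\lambda$ is $(+,-,+,+,-)$, and the row of $a$ is $(-,+,-)$. Every other row is a prefix of one of these, so we take $\lambda$ and $a$ as states. The strings $b$ and $aa$ have row $(+)$, and we send them to state $\lambda$. The string $ab$ has row $(-)$, and we send it to state $a$. The result is the parity automaton.

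This recipe always gives a smallest automaton consistent with the data. The rows need not be stored, because the previous guess supplies every label but the last. We obtain the following form of the theorem.

**Theorem 1.** *There is an algorithm that reads the ordered sample of any regular language $L$, keeps only one DFSA (its guess) between examples, and has the properties below. Here $k$ is the size of the alphabet, and $n$, which the algorithm is not told, is the number of states of the minimum DFSA $M_L$ for $L$.*

1. *Consistency: each guess is correct on all examples read so far.*
2. *Minimality: no DFSA with fewer states is correct on all of them.*
3. *Convergence: once the strings of length at most $2n-2$ have been read, the guess is $M_L$ and never changes.*
4. *Space: apart from the current example, the algorithm uses $O(kn\log 2n)$ bits, including work space.*
5. *Time: an example costs one run of the guess on it and, if the guess is wrong, further time polynomial in $k$ and $n$.*

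The original bounds are length $2n+1$, storage $O(kn^2)$, and polynomial amortized time.

Section 2 reviews earlier work. Section 3 contains the entire proof of Theorem 1 and assumes no outside result. The last two sections are supplements: Section 4 treats unordered samples, and Section 5 verifies Porat and Feldman's own procedure.

## 2. Relation to previous work

Porat and Feldman (1991) maintain a nondeterministic guess, which they repair by deleting links, inserting states and retesting earlier strings. Most of their proof shows that the intermediate machines keep enough links and that inserted states are separated from all others. We take two ideas from them: old labels can be read from the old guess, and pairwise separated states give the size bound. Here, however, separation holds by construction, and consistency is the only property of one guess needed to compute the next.

The construction of a single guess is classical when the sample consists of all strings up to a given length. Trakhtenbrot and Barzdin (1973) obtain a smallest consistent automaton from such a sample. The underlying relation, agreement on all sufficiently short continuations, appears in Kaneps and Freivalds (1990) and as the similarity relation for cover automata (Câmpeanu, Sântean & Yu, 2001). Our Lemmas 1 and 2 adapt this argument to a sample that ends at an arbitrary string. The breadth-first scan is familiar from Oncina and García (1992), and partition refinement is due to Moore (1956). Our contribution is to show that these elementary tools, applied to the previous guess, replace the whole analysis of repairs.

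Ibarra and Jiang (1988) learn automata from least counterexamples. Their model is close to ours, since the next example on which a consistent guess errs is its least counterexample. Sharon (1990), as reported by Porat and Feldman, built on one of their lemmas to get an iterative learner with polynomial time per example. Its guesses are bounded only by $6n^2-3n$ states, so it does not give minimality. Birkendorf, Böker and Simon (2000) lowered the number of least counterexamples from $kn^3$ to less than $kn^2$. We use none of these results, and Section 5.1 recovers a quadratic bound in a few lines. Sempere and García (1993) also study ordered samples. The full texts of the works in this paragraph were not available to us, so our comparisons concern their reported results.

For positive examples in arbitrary order, Flammarion, et al. (2026) show that exact identification requires space exponential in $n$.

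## 3. Learning by rebuilding the guess

### 3.1. Notation and definitions

Fix a regular language $L$ over an ordered alphabet $\Sigma$.

- Strings are ordered by length and then alphabetically. Thus $v<u$ implies $vz<uz$ and $zv<zu$ for every $z$.
- $L(y)$ is the label of $y$, namely $+$ if $y\in L$ and $-$ otherwise. The *ordered sample* lists all strings in increasing order with their labels.
- A DFSA $M$ has a total transition function $\delta$, and $M(y)$ is its answer on $y$. It is *consistent through* $w$ if $M(y)=L(y)$ for all $y\le w$.
- A string *distinguishes* two states if it is accepted from exactly one of them.

The proof rests on one relation. For a given string $w$, define

$$v\preceq_w u\quad\iff\quad v\le u,\ \text{ and }\ L(vz)=L(uz)\ \text{ for every } z \text{ with } uz\le w .$$

In the terms of Section 1, $v\le u$ and the row of $u$ is a prefix of the row of $v$. We omit the subscript when $w$ is fixed.

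### 3.2. The learning algorithm

Figure 1 defines a DFSA $M^w$. Its states are strings, its initial state is $\lambda$, and a state $q$ is accepting iff $q\in L$.

```
Q ← the list (λ)
for each q in Q in turn, including those appended on the way
    for each letter σ in alphabetical order
        if some r in Q has r ⪯ qσ
            then δ(q,σ) ← the first such r
            else append qσ to Q, and δ(q,σ) ← qσ
```

*Figure 1.* Building $M^w$.

The first guess is $M^\lambda$, the one-state automaton that always answers $L(\lambda)$. On each later example $w$, **the learner keeps its guess if it is correct on $w$, and otherwise replaces it by $M^w$.** Lemma 3 shows how to do this without the earlier examples.

Take Porat and Feldman's example, the strings with at most one $a$ and at least one $b$. For $w=aab$ the scan runs as follows.

| String | Row | Outcome |
|---|---|---|
| $\lambda$ | − − + − + + + − − | initial state |
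| $a$ | − − + − − | new state |
| $b$ | + + + | new state |
| $aa$ | − − − | new state |
| $ab,\ ba,\ bb$ | + | sent to $b$ |
| $aaa,\ aab$ | − | sent to $\lambda$ |

### 3.3. The correctness proof

We begin with two facts.

*Fact 1.* The relation $\preceq$ is a partial order, and $v\preceq u$ implies $v\sigma\preceq u\sigma$ for each letter $\sigma$.

*Proof.* Reflexivity and antisymmetry are clear. If $t\preceq v\preceq u$ and $uz\le w$, then $vz\le w$, so $L(tz)=L(vz)=L(uz)$. For the last claim, apply the definition to the continuations $\sigma z$. ∎

*Fact 2* (Moore, 1956). In a DFSA with $m$ states, any two distinguishable states are distinguished by a string of length at most $m-2$.

*Proof.* Write $p\equiv_i q$ if no string of length at most $i$ distinguishes $p$ and $q$. Then

$$p\equiv_{i+1}q\iff p\equiv_i q\ \text{ and }\ \delta(p,\sigma)\equiv_i\delta(q,\sigma)\text{ for all }\sigma. \tag{$*$}$$

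Each partition thus refines its predecessor, and once two consecutive partitions agree, so do all later ones. If any states are distinguishable, $\equiv_0$ has two classes. This leaves room for at most $m-2$ proper refinements. ∎

**Lemma 1 (size).** *The list $Q$ never has more elements than any DFSA consistent through $w$ has states. In particular $|Q|\le n$, and the construction halts.*

*Proof.* The strings $q\sigma$ are visited breadth first, hence in increasing order. So if $r<s$ are in $Q$, then $r$ was present when $s$ was appended, and $r\not\preceq s$. This gives a $z$ with $rz<sz\le w$ and $L(rz)\ne L(sz)$. A DFSA consistent through $w$ must therefore reach different states on $r$ and $s$. ∎

**Lemma 2 (consistency).** *The state $q$ that $M^w$ reaches on any string $y$ satisfies $q\preceq y$. Hence $M^w$ is consistent through $w$.*

*Proof.* We use induction on $y$, starting from $\lambda\preceq\lambda$. If $q\preceq y$, the construction and Fact 1 give

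$$\delta(q,\sigma)\preceq q\sigma\preceq y\sigma .$$

For $y\le w$, taking $z=\lambda$ in the definition of $q\preceq y$ gives $M^w(y)=L(q)=L(y)$. ∎

**Lemma 3 (no stored examples).** *$M^w$ can be computed from $w$, its label, and any DFSA $M$ that is correct on all strings below $w$.*

*Proof.* If $u>w$, then $\lambda\preceq u$ holds vacuously. So every state of $M^w$ is at most $w$, and its label is available.

It remains to test $v\preceq u$ for $v<u$. When $uz\le w$, the machine $M$ is correct on $vz$, and also on $uz$ unless $uz=w$. Moreover, $uz$ increases with $z$. Therefore $v\preceq u$ fails exactly when

- (i) $w=uz$ for some $z$, and $M(vz)\ne L(w)$; or
- (ii) the states that $M$ reaches on $v$ and $u$ are distinguishable, and the least string $z$ distinguishing them has $uz<w$.

Condition (i) is checked directly, and (ii) is decidable by Fact 2. ∎

*Proof of Theorem 1, parts 1–3.* We use induction on the examples. A guess that is kept stays consistent. It also stays smallest, since a further example can only exclude competitors. A new guess can be computed by Lemma 3, and it is consistent and smallest by Lemmas 1 and 2.

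Suppose that the guess errs on the new example $w$. Then $w$ is the least string distinguishing the initial states of the guess and of $M_L$. The disjoint union of these machines has at most $2n$ states, so $|w|\le 2n-2$ by Fact 2. The guess held after these strings therefore never errs. It accepts $L$ and has at most $n$ states, so it is $M_L$ up to isomorphism. ∎

### 3.4. Complexity analysis

*Proof of Theorem 1, parts 4 and 5.* A rebuilding has $|w|\le 2n-2$ and makes at most $kn^2$ tests. The only step of a test that needs comment is finding the least string that distinguishes two states $p,q$ of $M$.

Compute the partitions $\equiv_0,\equiv_1,\ldots$ by $(*)$ until one separates $p$ from $q$ or they stop changing. In the second case there is no such string. Otherwise, the first $i$ with $p\not\equiv_i q$ is its length. If $i>0$, its first letter is the least $\sigma$ with $\delta(p,\sigma)\not\equiv_{i-1}\delta(q,\sigma)$, and its other letters are found from that pair in the same way. Recompute each partition when it is needed, so that only two are held at a time. All this takes time polynomial in $k$ and $n$.

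The old and new transition tables take $O(kn\log 2n)$ bits, and a partition takes $O(n\log 2n)$. Each appended string $q\sigma$ is stored as the index of $q$ and the letter $\sigma$. All its prefixes are in $Q$, so its length is less than $n$. Beyond this, a test needs a constant number of counters and of strings of length $O(n)$. The total is $O(kn\log 2n)$ bits. ∎

This completes the proof of Theorem 1.

## 4. Finite working storage and unordered samples

Porat and Feldman also prove that the assumption of order cannot be dropped. For completeness we give their cut-and-paste argument, shortened by treating the guess and the working storage as one object.

*Definition.* A *complete sample* lists every string exactly once with its label, in any order. A learner's *configuration* consists of its guess and an auxiliary state, and each configuration is determined by the previous one and the current example. The learner *FS-IT$^{\rm arb}$ identifies* a language if, on every complete sample of it, it uses finitely many auxiliary states and settles on one correct guess.

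**Theorem 2.** *No learner FS-IT$^{\rm arb}$ identifies all regular languages.*

*Proof.* Suppose that one does. Each of its runs on a regular language then has finitely many configurations. Let $x_1,x_2,\ldots$ list all strings. When all are labelled $+$, some configuration $c$ occurs at infinitely many times, first after $x_i$. When only $x_1,\ldots,x_i$ are labelled $+$, two of those same times, $j<l$, have a common configuration $d$.

Cut the list after positions $i,j,l$ into blocks $A,B,C,D$, and write labels as superscripts. Then $C^+$ leads from $c$ to $c$, $B^-$ from $c$ to $d$, and $C^-$ from $d$ to $d$. So on both of the samples

$$A^+B^-C^-D^-\qquad\text{and}\qquad A^+C^+B^-D^-$$

the learner enters $D^-$ in configuration $d$, and it settles on the same guess. But these are complete samples of the different finite languages $A$ and $A\cup C$. ∎

## 5. Monotone and link-deleting behavior

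### 5.1. How the guesses change

Let $Q^w$ be the state set of $M^w$. No two of its members are comparable under $\preceq_w$, by the proof of Lemma 1. Every string lies above one of them, by Lemma 2. Hence **$Q^w$ is the set of minimal elements of $\preceq_w$.** The least string $r$ with $r\preceq_w q\sigma$ is minimal by transitivity, so it is the value chosen for $\delta(q,\sigma)$.

As $w$ grows, $\preceq_w$ can only lose pairs. Thus states are never lost, and each $\delta(q,\sigma)$ can only increase, within a fixed set of at most $n$ strings. Every rebuilding changes the accepted language, so it moves a transition of some old state. The guess therefore changes at most $kn(n-1)$ times. All other examples after the first could be omitted without effect.

### 5.2. The original procedure

The distributed and connectionist designs of Porat and Feldman implement their particular procedure, so we verify that procedure too. We add nothing to the designs themselves.

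Let $N^w$ be the nondeterministic automaton with the states of $M^w$ and a link $(q,\sigma,r)$ for *every* state $r\preceq_w q\sigma$. A link is *permanent* if $r=q\sigma$, and it is then the only link from $q$ under $\sigma$. Since $N^w$ contains $M^w$, it is *complete*: each state has a link under each letter. A path for $y$ from $\lambda$ is *right* if its last state has label $L(y)$, and *wrong* otherwise. The induction of Lemma 2 applies to any path, so all paths for strings $y\le w$ are right.

Once the strings of length at most $2n-2$ have been read, $N^w$ is $M_L$. Indeed, by Theorem 1 and the proof of Lemma 1, $Q^w$ then has one string leading to each state of $M_L$. If $r$ and $q\sigma$ lead to different states, Fact 2 distinguishes these by a $z$ with $|q\sigma z|\le n+(n-2)$, which excludes the link $(q,\sigma,r)$.

Porat and Feldman start from $N^\lambda$. Figure 2 restates their update, naming each state by the string that its permanent path spells. A string $y$ that is not a state factors as $y=p\phi z$, where $p$ is its longest prefix that is a state and $\phi$ is a letter. The call prune($y$) deletes each link $(p,\phi,r)$ used at that position by a wrong path for $y$. If $y$ is a state, the call does nothing. Labels below $w$ are read from a copy of the machine saved just before the latest prune($w$).

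```
prune(w)
while w has no path
    s ← the shortest prefix pφ of w that is not a state
    add the state s, with label L(s), and the permanent link (p,φ,s)
    add every link (q,σ,r) with s ∈ {q,r}, r < qσ, and qσ not a state
    for each y ≤ w in increasing order: prune(y)
```

*Figure 2.* The update of Porat and Feldman.

**Theorem 3.** *If $w$ is the successor of $x$, the update turns $N^x$ into $N^w$.*

*Proof.* We may assume inductively that all labels read so far are correct. A call prune($y$) leaves no wrong path for $y$, and deletions create no paths. So whenever prune($y$) is called, all paths for smaller strings are right. For a link $(p,\phi,r)$ examined by this call we have $rz<y$, so each path from $r$ on $z$ ends in a state with label $L(rz)$. The link is therefore deleted only if $L(rz)\ne L(y)$. Hence a link $(q,\sigma,r)$ with $r\preceq_w q\sigma$ is never deleted, and one with $r\preceq_x q\sigma$ can be deleted only by prune($w$).

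If $q\sigma$ is not a state, each link to a state $r\preceq_x q\sigma$ was in $N^x$ or was added with the later of $q$ and $r$. By Lemma 2 there is such an $r$ in $Q^x$. A call prune($w$) on a complete machine has two possible outcomes. Either it leaves the machine complete, and the update stops, or it removes all links from $p$ under $\phi$, and the next pass supplies a permanent one. Thus every saved copy is complete and has only right paths below $w$, so the labels next read from it are correct. Each pass adds a longer prefix of $w$. The loop therefore ends, with a complete machine whose paths through $w$ are all right.

Consider a link $(q,\sigma,r)$ of this final machine, and let $q\sigma z\le w$. Any path from $r$ on $z$ is the end of a path for $rz$ and of a path for $q\sigma z$. Both are right, so $r\preceq_w q\sigma$. By the induction of Lemma 2, every string lies above a state, so all minimal strings are states.

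Conversely, the old states remain minimal. If a new state $s=p\phi$ were not minimal, some minimal $r<s$ would have $r\preceq_w s$. This $r$ was a state before $s$ was, since states added later are longer. The link $(p,\phi,r)$ would then have survived, and $s$ would not have been added.

The states are therefore exactly $Q^w$. Every link satisfies $r\preceq_w q\sigma$, and every such link was supplied and never deleted. The machine is $N^w$. ∎
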